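# The Bias of Functional Empirical Likelihood and Its Removal by Random Anchoring

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many moment restrictions, empirical likelihood (EL) avoids the bias terms of the generalized method of moments (GMM) that grow with the number of restrictions. This property motivates functional generalized empirical likelihood (FGEL), which handles conditional moment restrictions through a ridge-penalized instrument function. We ask whether the property survives the penalty and find that it does not. For every kernel, the leading bias of functional EL equals $-\lambda\,\partial_\lambda$ applied to the leading bias of kernel GMM, where $\lambda$ is the regularization parameter. For a Matérn kernel of smoothness $\nu$ in dimension $d$, EL therefore keeps exactly the fraction $d/(2\nu+d)$ of the GMM bias, and efficiency breaks down at $\lambda=n^{-1/2-\nu/d}$. No divergence removes the part of the bias caused by endogeneity. The remaining part is removed by the Cressie–Read index $-1-d/\nu$, and not by the EL index $-1$. Finally, we show that centering the penalty at one Gaussian process draw removes both parts for every kernel. The resulting estimator is efficient up to nearly $n^{3/4}$ effective restrictions, whereas FGEL can fail at $n^{1/2}$.

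## 1 Introduction

A conditional moment restriction is equivalent to infinitely many unconditional ones, and an efficient estimator must in general use more of them as the sample grows. For GMM this has a price. The sample moments are correlated with the estimated Jacobian and with the estimated weighting matrix, and both correlations create a bias that grows with the number of restrictions. Newey and Smith (2004) showed that every generalized empirical likelihood (GEL) estimator removes the first term and that EL also removes the second.

Kremer et al. (2022) took this as a reason to extend GEL to infinitely many restrictions. Their FGEL estimator maximizes over an instrument function $h$ in a Hilbert space, and they explain why a penalty such as $\frac\lambda2\|h\|^2$ is then unavoidable. The expected advantage over the GMM counterpart, the kernel variational method of moments (VMM) of Bennett and Kallus (2023), is left as a prediction. Existing theory cannot test it. It requires $\lambda\gg n^{-1/2}$, and in that range all of these estimators have the same limit law.

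The cancellation found by Newey and Smith rests on an information equality: the curvature of the inner problem equals the covariance of the moments. A penalty adds curvature without adding covariance. We determine what this costs and how to undo it.

**Our contributions.** First, we derive an expansion of FGEL and kernel VMM for general bounded kernels which remains valid well beyond the point where bias overtakes the standard error. It yields an exact relation between the leading biases of EL and VMM. Second, we evaluate the bias for Matérn kernels. This gives the sharp regularization threshold for efficiency and shows that the preferred divergence depends on the kernel. Third, we restore the information equality by adding noise, and prove that the resulting estimator is efficient in a range where FGEL can fail for every divergence.

Section 2 fixes the setting. Section 3 contains the results, and Section 4 evaluates them in two examples. Section 5 discusses related work. All proofs are in the appendix.

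## 2 Learning with Conditional Moment Restrictions

We observe an i.i.d. sample $(x_i,z_i)_{i=1}^n$ from a model with
$$E[\psi(X;\theta_0)\mid Z]=0\quad\text{a.s.},\tag{1}$$
where $\psi$ takes values in $\mathbb R^m$ and $\theta_0\in\Theta\subset\mathbb R^p$. Write $\psi_i=\psi(x_i;\theta_0)$ and $J_i=\nabla_\theta\psi(x_i;\theta_0)\in\mathbb R^{m\times p}$, and set
$$G_i=G(z_i)=E[J_i\mid z_i],\qquad V_i=V(z_i)=E[\psi_i\psi_i^T\mid z_i].$$

**Kernel FGEL.** Let $\mathcal H$ be a direct sum of $m$ reproducing kernel Hilbert spaces (RKHS) and let $\phi$ be concave. The FGEL estimator minimizes over $\theta\in\Theta$ the profile
$$\sup_{h\in\mathcal H}\ \frac1n\sum_{i=1}^n\phi\big(\psi(x_i;\theta)^Th(z_i)\big)-\frac\lambda2\|h\|_{\mathcal H}^2 .$$
After rescaling we may assume that
$$\phi'(v)=1-v+av^2+O(v^3).$$
The Cressie–Read divergence of index $\gamma$ has $\phi'(v)=(1-\gamma v)^{1/\gamma}$, so $a=(1-\gamma)/2$. Thus $a=0$ for the $\chi^2$-divergence, $a=1/2$ for exponential tilting, and $a=1$ for EL, where $\phi(v)=\log(1+v)$.

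**Kernel VMM.** Given a pilot estimate $\tilde\theta=\theta_0+O_p(n^{-1/2})$, this estimator minimizes
$$\sup_{h\in\mathcal H}\ \frac1n\sum_{i=1}^n\Big[\psi(x_i;\theta)^Th(z_i)-\tfrac12\big(\psi(x_i;\tilde\theta)^Th(z_i)\big)^2\Big]-\frac\lambda2\|h\|_{\mathcal H}^2 .$$

**Assumptions.** Throughout we assume the following.

- a) $\Theta$ is compact, and $\theta_0\in\operatorname{int}(\Theta)$ is the unique solution of (1).
- b) $\psi$ is twice continuously differentiable in $\theta$ on a convex neighborhood of $\Theta$. The function and these derivatives are uniformly bounded.
- c) The eigenvalues of $V(Z)$ are bounded away from zero, and $\Xi_0=E[G(Z)^TV(Z)^{-1}G(Z)]^{-1}$ exists.
- d) The kernels are bounded and measurable, and $\mathcal H$ is dense in $L^2(P_Z;\mathbb R^m)$.
- e) $\phi$ is concave on an open interval containing zero, equals $-\infty$ outside it, and is $C^5$ near zero.
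- f) $\lambda=\lambda_n>0$ is deterministic and tends to zero.

Let $\mathcal I_n=\frac1n\sum_iG_i^TV_i^{-1}\psi_i$. We call $\hat\theta$ *efficient* if $\hat\theta-\theta_0=-\Xi_0\mathcal I_n+o_p(n^{-1/2})$. In that case $\sqrt n(\hat\theta-\theta_0)\overset{d}{\to} N(0,\Xi_0)$, which is the bound of Chamberlain (1987). By *bias* we mean the centering term of a stochastic expansion.

## 3 Bias and Anchoring in Functional GEL

### 3.1 Our Method

Let $K$ be the $nm\times nm$ Gram matrix and let $V=\operatorname{diag}(V_1,\dots,V_n)$. Two positive semidefinite matrices govern the analysis:
$$L=K(VK+n\lambda I)^{-1},\qquad T=L-LVL=-\lambda\,\partial_\lambda L .$$
We index their $m\times m$ blocks by observations.

To first order, the maximizing instrument function at $\theta_0$ takes the values $L\psi$ on the sample, where $\psi=(\psi_i)_i$. Its value at $z_i$ responds to its own residual through $L_{ii}$, and it has variance $(LVL)_{ii}$. In GEL these two quantities enter the bias with opposite signs. Without a penalty they are equal. With a penalty the variance falls short by $T_{ii}$, and we propose to supply the missing variance.

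**Definition 3.1 (Anchored FGEL).** Fix $\tau\in[0,1]$. Let $\mathcal H_n\subset\mathcal H$ be the span of the kernel sections at $z_1,\dots,z_n$. Given the data, draw $h_0\in\mathcal H_n$ with
$$(h_0(z_i))_{i=1}^n\sim N\Big(0,\frac{\tau}{n\lambda}K\Big).$$
The estimator $\hat\theta$ is a minimizer over $\Theta$ of $R(\theta)=\sup_{h\in\mathcal H}F(\theta,h)$, where
$$F(\theta,h)=\frac1n\sum_{i=1}^n\phi\big(\psi(x_i;\theta)^Th(z_i)\big)-\frac\lambda2\|h-h_0\|_{\mathcal H}^2 .$$
The case $\tau=0$ is FGEL. We call the case $\tau=a=1$ *anchored EL*.

The anchor is drawn once and involves no unknown quantity. The inner problem remains concave and finite dimensional. Anchoring adds the noise $\lambda h_0$ to the sample moment functional, and at $\tau=1$ the added covariance matches the added curvature.

### 3.2 Asymptotic Properties

Let $r_n\ge1$ be a deterministic sequence such that, with probability approaching one (w.p.a.1),
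$$n\max_i\|L_{ii}\|\le r_n .$$
It plays the role of the number of restrictions. Since $L\preceq K/(n\lambda)$, the choice $r_n=C/\lambda_n$ is always available. For a block matrix $M$ determined by $z_1,\dots,z_n$, define
$$\mathcal B_1(M)=\frac1n\sum_iE\big[J_i^TM_{ii}\psi_i\mid z_1,\dots,z_n\big],$$
$$\mathcal B_2(M)=\frac1n\sum_iG_i^TV_i^{-1}E\big[\psi_i\,\psi_i^TM_{ii}\psi_i\mid z_1,\dots,z_n\big].$$
The first measures endogeneity and the second measures skewness.

**Theorem 3.2 (Expansion).** *Suppose that $r_n=O(n^{2/3-\eta})$ for some $\eta>0$. Then*
$$\hat\theta-\theta_0=-\Xi_0(\mathcal I_n+b_n)+o_p\big(n^{-1/2}+r_n/n\big).$$
*For the estimator of Definition 3.1,*
$$b_n=\mathcal B_1(L-\Sigma)-\mathcal B_2(L-a\Sigma),\qquad \Sigma=L-(1-\tau)T .$$
*For kernel VMM, $b_n=\mathcal B_1(L)-\mathcal B_2(L)$. In particular, all of these estimators are efficient if $r_n=o(\sqrt n)$.*

Setting $\tau=0$ and $a=1$ gives $b_n=\mathcal B_1(T)-\mathcal B_2(T)$, and hence the following identity.

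**Corollary 3.3.** *For every kernel and every sample, the bias terms of functional EL and kernel VMM satisfy*
$$b_n^{\rm EL}(\lambda)=-\lambda\,\frac{\partial}{\partial\lambda}\,b_n^{\rm VMM}(\lambda).$$

With finitely many restrictions the GMM bias levels off as $\lambda\to0$, so the right side vanishes. This is the cancellation of Newey and Smith. With a continuum, lowering $\lambda$ always admits new restrictions, and the GMM bias need not level off.

For anchored EL we have $\Sigma=L$, so $b_n=0$. Theorem 3.2 then bounds the remaining bias only by $o_p(r_n/n)$. A second-order analysis gives much more.

**Theorem 3.4 (Efficiency of anchored EL).** *If $\tau=a=1$ and $r_n=O(n^{3/4-\eta})$ for some $\eta>0$, then $\hat\theta$ is efficient. In particular, this holds for every kernel satisfying d) when $\lambda_n=n^{-\xi}$ with $0<\xi<3/4$.*

The injected noise thus costs no variance at first order. Neither theorem requires smoothness of $G$ or $V$. Neither requires a bounded inverse of the covariance operator of the moment functional, which is compact in this setting.

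### 3.3 Matérn Kernels

Let $m=1$, and let $Z$ have a density $p_Z$ on $[0,1]^d$ such that $\rho=p_ZV$ is continuous and positive. Consider the Matérn kernel of smoothness $\nu>0$,
$$k(z,z')=(2\pi)^{-d}\int_{\mathbb R^d} e^{i\omega^T(z-z')}(1+|\omega|^2)^{-\nu-d/2}\,d\omega .$$
With $v_d$ the volume of the unit ball, set
$$\alpha=\frac d{2\nu+d},\qquad \xi_*=\frac1{2\alpha}=\frac12+\frac\nu d,\qquad c_*=\frac{v_d}{(2\pi)^d}\,\frac{\pi\alpha}{\sin\pi\alpha},$$
$$B_1=c_*E\big[\rho(z_1)^{\alpha-1}J_1^T\psi_1\big],\qquad B_2=c_*E\big[\rho(z_1)^{\alpha-1}G_1^TV_1^{-1}\psi_1^3\big].$$

**Theorem 3.5 (Sharp threshold).** *Let $\lambda_n=n^{-\xi}$ and define $B$ as follows.*

| Estimator | $B$ |
|---|---|
| Kernel VMM | $B_1-B_2$ |
| FGEL | $\alpha B_1-\big(1-a(1-\alpha)\big)B_2$ |
| Functional EL | $\alpha(B_1-B_2)$ |
| Anchored EL | $0$ |

1. *If $0<\xi<\xi_*$, each estimator is efficient.*
2. *If $\xi=\xi_*$, then $\sqrt n(\hat\theta-\theta_0)\overset{d}{\to}N(-\Xi_0B,\Xi_0)$.*
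3. *If $\xi_*<\xi<\frac43\xi_*$, then $n^{1-\alpha\xi}(\hat\theta-\theta_0)\overset{p}{\to}-\Xi_0B$. When $B\neq0$, the estimator is therefore not $\sqrt n$-consistent.*
4. *Anchored EL is efficient for all $0<\xi<\frac32\xi_*$.*

*With a Gaussian kernel and the same design, each estimator is efficient for every $\xi>0$.*

Functional EL keeps the fraction $\alpha$ of the VMM bias. For the Laplace kernel this fraction is $d/(d+1)$, so little of the advantage remains with high-dimensional instruments.

Since $\xi_*\downarrow1/2$ as $\nu/d\to0$, the condition $\xi<1/2$ of Kremer et al. (2022) has the best exponent that holds for all kernels. For each fixed Matérn kernel it is conservative.

### 3.4 Choice of Divergence Function

The divergence enters $B$ only through $a$, and the coefficient of $B_1$ does not involve $a$. If $B_1\ne0$ and $B_2=0$, every FGEL estimator loses efficiency at $\xi_*$ by the same amount.

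The coefficient of $B_2$ vanishes exactly when $a=1/(1-\alpha)$. This settles the choice for regression problems, where $J_i$ is a function of $z_i$ and hence $B_1=0$.

**Corollary 3.6.** *In Theorem 3.5, let $B_1=0$, $B_2\ne0$ and $\xi=\xi_*$. Then FGEL with Cressie–Read index $\gamma$ is efficient if and only if*
$$\gamma=-1-\frac d\nu .$$

EL is recovered only in the limit of infinite smoothness.

## 4 Examples

Let $Z$ be uniform on $[0,1]$. Let $e$ be bounded and independent of $Z$, with mean $0$, variance $1$ and third moment $\mu_3$. Take $k(z,z')=\frac12e^{-|z-z'|}$ and $\lambda_n=1/n$. Then $\alpha=c_*=1/2$ and $\xi=\xi_*=1$. In both examples $G(z)=-z$ and $\Xi_0=3$.

### 4.1 Linear Regression under Skewed Noise

Let $Y=\theta_0Z+e$ and $\psi=Y-\theta Z$. Then $B_1=0$ and $B_2=-\mu_3/4$, so FGEL with index $\gamma$ satisfies
$$\sqrt n(\hat\theta-\theta_0)\overset{d}{\to}N\Big(-\tfrac3{16}(\gamma+3)\mu_3,\ 3\Big).$$
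For $\mu_3\ne0$, the biases of the $\chi^2$, exponential tilting and EL estimators are in the ratio $4:3:2$. The bias vanishes at $\gamma=-3$.

### 4.2 Instrumental Variable Regression

Let $\mu_3=0$, $X_1=Z+e$, $Y=\theta_0X_1+e$ and $\psi=Y-\theta X_1$. Then $B_1=-1/2$ and $B_2=0$. The limit law of $\sqrt n(\hat\theta-\theta_0)$ is $N(3/2,3)$ for kernel VMM, $N(3/4,3)$ for FGEL with any divergence, and $N(0,3)$ for anchored EL. With $\lambda_n=n^{-5/4}$, VMM and FGEL converge only at rate $n^{-3/8}$, while anchored EL remains efficient.

## 5 Related Work

The separation of the GMM bias into Jacobian and weighting terms, and their cancellation in EL, are due to Newey and Smith (2004). Donald et al. (2003, 2009) treat a growing number of unpenalized basis functions and compare the higher-order errors of GMM and GEL. Newey and Windmeijer (2009) treat many weak moments. These settings have no penalty, so the matrix $T$ does not appear.

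Regularized GMM for a continuum goes back to Carrasco and Florens (2000). Chaussé (2011) and Carrasco and Kotchoni (2017) give GEL versions, and Hausman et al. (2011) regularize the continuous updating estimator to obtain finite moments. The closest bias calculations that we know concern linear instrumental variable models. Carrasco (2012) relates the bias of regularized two-stage least squares to the trace of the smoother, and Carrasco and Tchuente (2015) derive the higher-order error of regularized limited information maximum likelihood. There the regularized operator is the covariance of the instruments. In FGEL it depends on the residuals and on $\theta$, which produces the terms found here.

For kernel estimators, Bennett and Kallus (2023) prove efficiency with infinitely smooth kernels and $\lambda_n\gg n^{-1/2}$. Kremer et al. (2022, 2023) assume an exponent $\xi<1/2$. These works require less smoothness of $\psi$ than we do. To our knowledge, no earlier result locates the threshold, compares the divergences at it, or proves efficiency of a kernel GEL estimator beyond it.

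Centering a quadratic penalty at a prior draw is a known device for sampling from Gaussian and approximate posteriors (Papandreou and Yuille, 2010; Bardsley et al., 2014; Osband et al., 2018). We take the word anchoring from Pearce et al. (2020). What is new here is its use to restore the bias cancellation of a point estimator.

## 6 Conclusion

The penalty that makes functional GEL well posed also brings back the bias that GEL was chosen to avoid. For Matérn kernels the remaining bias has the same order as that of GMM. Changing the divergence removes only the part due to skewness, while a random anchor combined with EL removes both parts.

Our results are asymptotic and assume bounded, smooth moment functions. We do not claim that the exponent $3/4$ in Theorem 3.4 is optimal, and neural instrument functions are not covered.

## References

- Bardsley, J., Solonen, A., Haario, H. and Laine, M. (2014). Randomize-then-optimize. *SIAM J. Sci. Comput.* 36.
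- Bennett, A. and Kallus, N. (2023). The variational method of moments. *JRSS B* 85. arXiv:2012.09422.
- Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.
- Carrasco, M. (2012). A regularization approach to the many instruments problem. *J. Econometrics* 170.
- Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16.
- Carrasco, M. and Kotchoni, R. (2017). Regularized generalized empirical likelihood estimators. Working paper.
- Carrasco, M. and Tchuente, G. (2015). Regularized LIML for many instruments. *J. Econometrics* 186.
- Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34.
- Chaussé, P. (2011). Generalized empirical likelihood for a continuum of moment conditions. Working paper.
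- Donald, S., Imbens, G. and Newey, W. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics* 117.
- Donald, S., Imbens, G. and Newey, W. (2009). Choosing instrumental variables in conditional moment restriction models. *J. Econometrics* 152.
- Hausman, J., Lewis, R., Menzel, K. and Newey, W. (2011). Properties of the CUE estimator and a modification with moments. *J. Econometrics* 165.
- Kremer, H., Zhu, J.-J., Muandet, K. and Schölkopf, B. (2022). Functional generalized empirical likelihood estimation for conditional moment restrictions. *ICML*. arXiv:2207.04771.
- Kremer, H., Nemmour, Y., Schölkopf, B. and Zhu, J.-J. (2023). Estimation beyond data reweighting: kernel method of moments. *ICML*. arXiv:2305.10898.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
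- Newey, W. and Smith, R. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72.
- Newey, W. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. *Econometrica* 77.
- Osband, I., Aslanides, J. and Cassirer, A. (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.
- Papandreou, G. and Yuille, A. (2010). Gaussian sampling by local perturbations. *NeurIPS*.
- Pearce, T., Leibfried, F. and Brintrup, A. (2020). Uncertainty in neural networks: approximately Bayesian ensembling. *AISTATS*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. AMS* 109.

## A Proofs

### A.1 Preliminaries

Put $\epsilon=r_n/n$. In both Theorem 3.2 and Theorem 3.4, $1/n\le\epsilon\le n^{-1/4}$ for large $n$. Until Section A.5, moments of sample quantities are conditional on a design $z_1,\dots,z_n$ with $\max_i\|L_{ii}\|\le\epsilon$. Constants are uniform over such designs, so the resulting bounds in probability also hold unconditionally.

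Stacked vectors have $n$ blocks. We write $|\cdot|$ for the norm of a block, $\|\cdot\|$ for the Euclidean or operator norm, and $\|g\|_\infty=\max_i|g_i|$. The symbols $\psi,J,G$ also denote the stacked arrays. For $h\in\mathcal H$, let $h_i=h(z_i)$ and $\|h\|_\infty=\max_i|h_i|$.

We write $Y\prec t$ if $\|Y\|_{L^q}\le C_{q,\kappa}n^\kappa t$ for all $q\ge1$ and $\kappa>0$. This relation is preserved by products, conditional expectations, and maxima over polynomially many indices. We write $Y=\tilde O_p(t)$ for the weaker statement that $Y=O_p(n^\kappa t)$ for all $\kappa>0$.

We use two known inequalities.

**Moment inequality** (Boucheron et al., 2005, Theorem 2, combined with Jensen's inequality). Let $Y$ be a function of independent variables, and let $Y^{(k)}$ be its value when the $k$-th variable is replaced by an independent copy. For $q\ge2$,
$$\|Y-EY\|_{L^q}\le C_q\Big\|\Big(\sum_k(Y-Y^{(k)})^2\Big)^{1/2}\Big\|_{L^q}.\tag{2}$$
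In particular, independent centered Hilbert space variables with $\|Y_k\|\le t_k$ satisfy $\|\sum_kY_k\|\prec(\sum_kt_k^2)^{1/2}$.

**Bernstein's inequality** (Tropp, 2015, Chapter 7; Minsker, 2017). Let $Y_k$ be independent centered self-adjoint operators with $\|Y_k\|\le b$ and $\sum_kEY_k^2\preceq\mathsf V$. For $t\ge\|\mathsf V\|^{1/2}+b/3$,
$$P\Big(\Big\|\sum_kY_k\Big\|>t\Big)\le C\,\frac{\operatorname{tr}\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{t^2/2}{\|\mathsf V\|+bt/3}\Big).\tag{3}$$

**Coordinates.** The inner supremum may be restricted to $\mathcal H_n$, which we identify with a Euclidean space of dimension at most $nm$. Let $\mathsf E:\mathcal H_n\to\mathbb R^{nm}$ be the evaluation map, so that $K=\mathsf E\mathsf E^T$. Define
$$A=\mathsf E^TV\mathsf E+n\lambda I,\qquad W=\mathsf EA^{-1/2},\qquad\Lambda=n\lambda A^{-1}.$$
Then $L=WW^T$, $T=W\Lambda W^T$ and $W^TVW+\Lambda=I$. With $W_i$ the $i$-th block row of $W$, it follows that
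$$\|W\|\le C,\qquad\|W_i\|\le\sqrt\epsilon,\qquad|L_{ij}|\le\epsilon,\qquad\sum_j|L_{ij}|^2\le C\epsilon.\tag{4}$$

Put $u=A^{1/2}h$, so that $\mathsf Eh=Wu$. The anchor enters through $\zeta=n\lambda A^{-1/2}h_0$. We can write $\zeta=\sqrt\tau\Lambda^{1/2}\chi$ with $\chi$ standard normal and independent of the $x_i$. Define
$$u_1=W^T\psi+\zeta,\qquad y=Wu_1=L\psi+W\zeta .$$
Then $Ey=0$ and $\operatorname{Cov}(y)=LVL+\tau T=\Sigma\preceq L$.

Let $D=\operatorname{diag}(D_i)$ with $D_i=\psi_i\psi_i^T-V_i$. For small $v\in\mathbb R^m$ define
$$\begin{aligned}\mathcal N_i(v)&=\psi_i\phi'(\psi_i^Tv)-\psi_i+V_iv=-D_iv+a\psi_i(\psi_i^Tv)^2+O(|v|^3),\\ \Phi_i(v)&=\phi'(\psi_i^Tv)J_i^Tv-G_i^Tv=(J_i-G_i)^Tv-J_i^Tvv^T\psi_i+O(|v|^3).\end{aligned}\tag{5}$$
These maps act blockwise on stacked vectors. The gradient of $nF(\theta_0,\cdot)$ with respect to $u$ is
$$\varrho(u)=u_1-u+W^T\mathcal N(Wu).\tag{6}$$

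Let $\hat u$ be a zero of $\varrho$ and $\hat h$ the corresponding function. Define the score
$$S=\frac1n\sum_i\phi'(\psi_i^T\hat h_i)J_i^T\hat h_i .$$
Put $f=LG$, so that $\|f\|\le C\sqrt n$. By (6),
$$nS=G^Ty+\Gamma(W\hat u),\qquad\Gamma(g)=f^T\mathcal N(g)+\sum_i\Phi_i(g_i).\tag{7}$$

We write $\mathcal N^c$ and $\Phi^c$ for the cubic Taylor polynomials of $\mathcal N$ and $\Phi$, whose blockwise errors are $O(|v|^4)$. Substituting them into $\Gamma$ defines $\Gamma^c$.

**Lemma A.1.** *Let $U=\operatorname{diag}(U_i)$, where $U_i$ is a uniformly bounded centered matrix function of $x_i$, and let $c$ be a deterministic vector. Then*
$$\|W^TU^Tc\|\prec\sqrt\epsilon\|c\|,\quad\|y\|_\infty\prec\sqrt\epsilon,\quad\|W^TDW\|\prec\sqrt\epsilon,\quad\|W^T\mathcal N^c(y)\|\prec\sqrt n\,\epsilon .$$

*Proof.* The first two bounds follow from (2), (4) and $\operatorname{Cov}(W_i\zeta)\preceq L_{ii}$. The third is (3) with $b=C\epsilon$ and $\mathsf V=C\epsilon I$.

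By (2) we also have $\|W^T\psi\|\prec\sqrt{n\epsilon}$ and, in Frobenius norm, $\|W^TDW\|_F\prec\sqrt n\epsilon$. The vector $\zeta$ is Gaussian, independent of $D$, and has covariance at most $I$. Hence
$$\|W^TDy\|\le\|W^TDW\|\,\|W^T\psi\|+\|W^TDW\zeta\|\prec\sqrt n\epsilon .$$
The nonlinear part of $\mathcal N^c(y)$ has blocks $\prec\epsilon$, which gives the last bound. ∎

**Lemma A.2.** *We have $\|f-V^{-1}G\|=o_p(\sqrt n)$, $\ G^TLG/n\overset p\to\Xi_0^{-1}$ and $G^Ty/n=\mathcal I_n+o_p(n^{-1/2})$.*

*Proof.* Fix $c\in\mathbb R^p$. The function $h=A^{-1}\mathsf E^TGc$ has values $fc$ and minimizes
$$\frac1n\sum_i\big|V_i^{1/2}(h_i-V_i^{-1}G_ic)\big|^2+\lambda\|h\|_{\mathcal H}^2$$
over $\mathcal H$. Compare it with a fixed element of $\mathcal H$ that is close to $V^{-1}Gc$ in $L^2(P_Z)$. By d), f) and the law of large numbers, the minimum is $o_p(1)$. This proves the first two claims. It also shows that $c^TG^TTGc/n=\lambda\|h\|_{\mathcal H}^2=o_p(1)$.

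Finally, $G^Ty-n\mathcal I_n=(f-V^{-1}G)^T\psi+G^TW\zeta$. This is centered with conditional variance $o_p(n)$. ∎

**Lemma A.3.** *(a) There are a constant $t_0>0$ and a variable $\sigma_n\prec\sqrt\epsilon$ such that, whenever $\|Wu\|_\infty,\|Wu'\|_\infty\le t\le t_0$,*
$$\big\|W^T\big(\mathcal N(Wu)-\mathcal N(Wu')\big)\big\|+n^{-1/2}|\Gamma(Wu)-\Gamma(Wu')|\le C(\sigma_n+t)\|u-u'\| .$$
*The same holds for $\mathcal N^c$ and $\Gamma^c$.*

*(b) Suppose a random $u$ satisfies $\|Wu\|_\infty+\sqrt\epsilon\|\varrho(u)\|=o_p(1)$. Then w.p.a.1 the maximizer $\hat u$ exists, solves $\varrho(\hat u)=0$, and satisfies $\|\hat u-u\|\le5\|\varrho(u)\|$.*

*Proof.* (a) The linear parts in (5) are controlled by $\sigma_n=\|W^TDW\|+n^{-1/2}\|W^T(J-G)\|$, and $\sigma_n\prec\sqrt\epsilon$ by Lemma A.1. The nonlinear parts are $Ct$-Lipschitz. For $\Gamma$, use also $f^T\mathcal N=(W^TG)^TW^T\mathcal N$.

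(b) On the ball of radius $5\|\varrho(u)\|$ around $u$, (4) gives $\|Wu'\|_\infty=o_p(1)$ uniformly. By (a), the Hessian is at most $-\frac12I$ on this ball w.p.a.1. On its boundary the objective therefore lies below its value at $u$ by at least $(25/4-5)\|\varrho(u)\|^2$. By concavity the global maximizer lies inside the ball. If $\varrho(u)=0$, then $\hat u=u$. ∎

### A.2 From the Score to the Estimator

**Lemma A.4.** *If $\|\hat h\|_\infty=o_p(1)$ and $\sqrt{n\epsilon}\,|S|=o_p(1)$, then $\hat\theta-\theta_0=-\Xi_0S+o_p(|S|)$.*

*Proof.* Put $\delta=\theta-\theta_0$ and $e_i=\psi(x_i;\theta)-\psi_i$. For $w\in\mathcal H$ with $\|w\|_\infty$ small, put $t_i=\psi_i^Tw_i+e_i^T(\hat h_i+w_i)$. Taylor's theorem and the first-order condition for $\hat h$ give
$$F(\theta,\hat h+w)-R(\theta_0)=\frac1n\sum_i\phi'(\psi_i^T\hat h_i)\,e_i^T(\hat h_i+w_i)+\frac1{2n}\sum_i\phi''(\bar v_i)t_i^2-\frac\lambda2\|w\|_{\mathcal H}^2,\tag{8}$$
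where $|\bar v_i|\le C(\|\hat h\|_\infty+\|w\|_\infty)$.

*Consistency.* Fix $\delta_0>0$. By a), d) and compactness, there are finitely many $w\in\mathcal H$ and a constant $c>0$ such that each $\theta$ with $|\delta|\ge\delta_0$ satisfies $E[\psi(X;\theta)^Tw(Z)]\ge c$ for one of them. Insert $tw$ into (8). By the uniform law of large numbers,
$$\inf_{|\delta|\ge\delta_0}R(\theta)-R(\theta_0)\ge ct-Ct^2-o_p(1).$$
For small fixed $t>0$ this is positive w.p.a.1. Hence $\hat\delta=\hat\theta-\theta_0=o_p(1)$.

*Rate.* Define $\|w\|_\lambda^2=\frac1n\sum_iw_i^TV_iw_i+\lambda\|w\|_{\mathcal H}^2$. The values of $w$ have the form $Wu$ with $\|u\|\le\sqrt n\|w\|_\lambda$. By Lemma A.1 we may therefore replace $\psi_i\psi_i^T$ by $V_i$ and $J_i$ by $G_i$ in the terms of (8) that involve $w$. This gives
$$F(\theta,\hat h+w)-R(\theta_0)=S^T\delta+\frac1n\sum_iw_i^TG_i\delta-\frac12\|w\|_\lambda^2+\mathrm{err},\tag{9}$$
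$$|\mathrm{err}|\le C\big(\sigma_n+\|\hat h\|_\infty+|\delta|+\|w\|_\infty\big)\big(|\delta|^2+\|w\|_\lambda^2\big).$$
Choose fixed $w^1,\dots,w^p\in\mathcal H$ close in $L^2(P_Z)$ to the columns of $V^{-1}G$, and take $w=\sum_l\hat\delta_lw^l$. Then w.p.a.1
$$0\ge R(\hat\theta)-R(\theta_0)\ge S^T\hat\delta+c|\hat\delta|^2$$
for some $c>0$. Thus $|\hat\delta|\le C|S|$.

*Expansion.* Enlarge $C$ so that $C\ge\|\Xi_0\|$. For $|\delta|\le C|S|$ and $\|w\|_\lambda\le C'|\delta|$, we have $\|w\|_\infty\le\sqrt{n\epsilon}\|w\|_\lambda=o_p(1)$. So $\mathrm{err}=o_p(|\delta|^2)$ uniformly on this set.

If $C'$ is large, (9) is smaller on the sphere $\|w\|_\lambda=C'|\delta|$ than at $w=0$. By concavity, the supremum over $\mathcal H$ equals the supremum over the ball. Maximizing the quadratic in (9) gives, uniformly in $|\delta|\le C|S|$,
$$R(\theta)-R(\theta_0)=S^T\delta+\frac1{2n}\delta^TG^TLG\delta+o_p(|\delta|^2).$$
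Comparing $\hat\delta$ with $-\Xi_0S$ and using Lemma A.2, we obtain $|\hat\delta+\Xi_0S|^2=o_p(|S|^2)$. ∎

### A.3 Proof of Theorem 3.2

We call $P=(P_i)$ a *centered cubic* if
$$P_i(v)=U_iv+Q_i[vv^T]+C_i[v^{\otimes3}],$$
where the coefficients are uniformly bounded functions of $x_i$ and $EU_i=0$. Both $\mathcal N^c$ and $\Phi^c$ are centered cubics.

The underlying independent variables are the $x_i$ and the coordinates of $\chi$. For a random vector $g$, let $\Delta g$ be the matrix with columns $\Delta_kg=g-g^{(k)}$. We call $g$ *regular* if $\|g\|_\infty\prec\sqrt\epsilon$ and $\Delta g=WH$ for a matrix $H$ with $\|H\|\prec1$. The vector $y$ is regular, with
$$H=\big[\,W^T\operatorname{diag}(\psi_k-\psi_k'),\ \ \sqrt\tau\Lambda^{1/2}\operatorname{diag}(\chi_k-\chi_k')\,\big],$$
where primes denote the independent copies.

**Lemma A.5.** *Let $g$ be regular and $P$ a centered cubic. Then $\|\Delta P(g)\|\prec1$. Moreover, $c^T(P(g)-EP(g))\prec\sqrt\epsilon\|c\|$ for every deterministic $c$.*

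*Proof.* The $(j,k)$ block of $\Delta P(g)$ is
$$U_j\Delta_kg_j+\big(P_j'(g_j)-U_j\big)\Delta_kg_j+s_{jk}+1_{\{j=k\}}s_k .$$
Here $s_{jk}$ is the Taylor remainder, which is at most $|\Delta_kg_j|^2$ times a common factor $\prec1$. The term $s_k\prec\sqrt\epsilon$ accounts for the change in the coefficients of $P_k$ when $x_k$ is resampled.

The second and fourth terms form matrices of norm $\prec\sqrt\epsilon$. By regularity and (4), the matrix $(|\Delta_kg_j|^2)_{jk}$ has row sums $\prec\epsilon$ and column sums $\prec1$. By the Schur test, $(s_{jk})$ also has norm $\prec\sqrt\epsilon$. Hence
$$\|\Delta P(g)-UWH\|\prec\sqrt\epsilon,$$
which proves the first claim. Lemma A.1 now gives $\|c^T\Delta P(g)\|\prec\sqrt\epsilon\|c\|$, and (2) gives the second claim. ∎

**Lemma A.6.** *For a centered cubic,*
$$E[P_i(y_i)\mid x_i]=U_iL_{ii}\psi_i+Q_i[\Sigma_{ii}]+O(\epsilon^2)=O(\epsilon).$$
*In particular,*
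$$\begin{aligned}E\Phi_i^c(y_i)&=E[J_i^T(L-\Sigma)_{ii}\psi_i]+O(\epsilon^2),\\ E\mathcal N_i^c(y_i)&=-E[\psi_i\psi_i^T(L-a\Sigma)_{ii}\psi_i]+O(\epsilon^2).\end{aligned}\tag{10}$$

*Proof.* The vector $y_i-L_{ii}\psi_i$ is centered and independent of $x_i$. Its covariance is $\Sigma_{ii}+O(\epsilon^2)$, and its third moments are $O(\sum_k|L_{ik}|^3)=O(\epsilon^2)$. Since $L_{ii}\psi_i=O(\epsilon)$, the first claim follows. Inserting the coefficients from (5) gives (10). ∎

**Proof of Theorem 3.2.** Here $\sqrt n\epsilon^{3/2}=O(n^{-3\eta/2})$. By Lemma A.1, $\|\varrho(u_1)\|=\tilde O_p(\sqrt n\epsilon)$. Lemma A.3(b) then gives
$$\|\hat u-u_1\|=\tilde O_p(\sqrt n\epsilon),\qquad\|W\hat u\|_\infty=\tilde O_p(\sqrt\epsilon+\sqrt n\epsilon^{3/2}).$$
The last bound decays as a power of $n$, so Lemma A.3(a) yields $\Gamma(W\hat u)=\Gamma(y)+o_p(n\epsilon)$. By Taylor's theorem and Lemma A.5,
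$$\Gamma(y)=E\Gamma^c(y)+\tilde O_p(n\epsilon^2+\sqrt{n\epsilon}).$$
Since $\|E\mathcal N^c(y)\|=O(\sqrt n\epsilon)$, Lemma A.2 lets us replace $f$ by $V^{-1}G$ in $E\Gamma^c(y)$ at a cost of $o_p(n\epsilon)$. Then (10) gives $E\Gamma^c(y)=nb_n+o_p(n\epsilon)$. By (7) and Lemma A.2,
$$S=\mathcal I_n+b_n+o_p(n^{-1/2}+\epsilon).$$
As $b_n=O(\epsilon)$, we have $\sqrt{n\epsilon}|S|=o_p(1)$, and Lemma A.4 applies.

For kernel VMM, put $\tilde\psi_i=\psi(x_i;\tilde\theta)$ and $S=\frac1n\sum_iJ_i^T\hat h_i$. Equations (6) and (7) hold with $\zeta=0$ and
$$\Phi_i(v)=(J_i-G_i)^Tv,\qquad\mathcal N_i(v)=-D_iv-(\tilde\psi_i\tilde\psi_i^T-\psi_i\psi_i^T)v .$$
The matrix in parentheses is $O_p(n^{-1/2})=O_p(\sqrt\epsilon)$ uniformly in $i$. It adds $O_p(\sqrt\epsilon)$ to $\sigma_n$, $\tilde O_p(\sqrt\epsilon)$ to $\|\varrho(u_1)\|$, and $\tilde O_p(\sqrt{n\epsilon})$ to $\Gamma(y)$. All three are within the errors above. The remaining maps are linear centered cubics, so (10) holds with the terms in $\Sigma$ deleted. Finally, (8) holds with $\phi'$ replaced by $1$, $\phi''$ by $-1$, and $t_i=\tilde\psi_i^Tw_i$. The proof of Lemma A.4 therefore applies as written. ∎

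### A.4 Proof of Theorem 3.4

Now $a=\tau=1$, so $\Sigma=L$, and $\sqrt n\epsilon^2=O(n^{-2\eta})$. The linear approximation $y$ is no longer accurate enough, so we iterate (6). Put
$$\beta=\mathcal N^c(y),\qquad q=L\beta,\qquad g=y+q .$$

**Lemma A.7.** *The vector $g$ is regular, and $\|E\mathcal N^c(g)\|+\|E\Phi^c(g)\|\prec\sqrt n\epsilon^2$.*

*Proof.* Let $P$ be $\mathcal N^c$ or $\Phi^c$. By (10), $EP_i(y_i)=O(\epsilon^2)$. Hence $\bar q=Eq$ satisfies
$$\|\bar q\|\le C\sqrt n\epsilon^2,\qquad\|\bar q\|_\infty\le C\sqrt\epsilon\cdot\sqrt n\epsilon^2\le C\sqrt\epsilon .$$
Applying Lemma A.5 to the rows of $L$ shows that $\tilde q=q-\bar q$ satisfies $\|\tilde q\|_\infty\prec\epsilon$. The same lemma bounds $\Delta\beta$ in $\Delta q=W(W^T\Delta\beta)$, so $g$ is regular.

Expanding the polynomial gives
$$\big|P_i(g_i)-P_i(y_i)-U_i\tilde q_i-Q_i[\tilde q_iy_i^T+y_i\tilde q_i^T]\big|\prec\epsilon^2+|\bar q_i| .$$
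The coefficients depend only on $x_i$. It therefore suffices to prove
$$E[\tilde q_i\mid x_i]=O(\epsilon^2),\qquad E[\tilde q_iy_i^T\mid x_i]\prec\epsilon^2.\tag{11}$$

Write $y_i^{[j]}=y_i-L_{ij}\psi_j$, which is independent of $x_j$. Integrating $x_j$ out of $\beta_j$ gives $\bar{\mathcal N}_j(y_j^{[j]})$, where
$$\bar{\mathcal N}_j(v)=E\,\mathcal N_j^c(v+L_{jj}\psi_j).$$
This is a deterministic cubic with bounded coefficients. Because $ED_j=0$, its constant and linear coefficients are $O(\epsilon)$.

*The first bound in (11).* For $j\ne i$, write $y_j^{[j]}=L_{ji}\psi_i+y'$. Here $y'$ is centered, independent of $x_i$, and has variance $O(\epsilon)$. The derivative of $v\mapsto E\bar{\mathcal N}_j(v+y')$ is thus $O(\epsilon)$ for $|v|\le C\epsilon$. Consequently,
$$E[\beta_j\mid x_i]-E\beta_j=O(\epsilon|L_{ij}|).$$
For $j=i$ this difference is $O(\epsilon)$ by Lemma A.6. Multiplying by $L_{ij}$ and summing over $j$ gives $O(\epsilon^2)$ by (4).

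*Removing the conditioning in the second bound.* Resampling $x_i$ changes $q_i$ by
$$\Delta_iq_i=L_{ii}\Delta_i\beta_i+\sum_{j\ne i}L_{ij}(-D_j+s'_{ji})L_{ji}(\psi_i-\psi_i'),\qquad s'_{ji}\prec\sqrt\epsilon .$$
We have $\Delta_i\beta_i\prec\sqrt\epsilon$, and by (2),
$$\sum_{j\neq i}L_{ij}D_jL_{ji}\prec\Big(\sum_j|L_{ij}|^4\Big)^{1/2}\le C\epsilon^{3/2}.$$
Thus $\Delta_iq_i\prec\epsilon^{3/2}$. Since $\Delta_iy_i=O(\epsilon)$, it follows that $\Delta_i(\tilde q_iy_i^T)\prec\epsilon^2$. The resampled product is independent of $x_i$ and has the law of $\tilde q_iy_i^T$. Therefore
$$E[\tilde q_iy_i^T\mid x_i]-E[\tilde q_iy_i^T]\prec\epsilon^2 .$$

*The unconditional mean.* We have $E[\tilde q_iy_i^T]=\sum_jL_{ij}E[\beta_jy_i^T]$ and
$$E[\beta_jy_i^T]=E[\beta_j\psi_j^T]L_{ji}+E\big[\bar{\mathcal N}_j(y_j^{[j]})\,(y_i^{[j]})^T\big].$$
The first term is $O(\epsilon|L_{ij}|)$ by Lemma A.6. For the second, $\Sigma=L$ gives
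$$\operatorname{Cov}(y_j^{[j]},y_i^{[j]})=(I-L_{jj}V_j)L_{ji}=O(|L_{ij}|).$$
Expand the moments into cumulants. The constant part of $\bar{\mathcal N}_j$ contributes zero. Its linear part and the pairings in its cubic part contribute $O(\epsilon|L_{ij}|)$. The third and fourth cumulants, to which $\zeta$ does not contribute, are $O(\sum_k|L_{jk}|^2|L_{ik}|)$. Hence
$$\big|E[\tilde q_iy_i^T]\big|\le C\epsilon\sum_j|L_{ij}|^2+C\sum_{j,k}|L_{ij}||L_{jk}|^2|L_{ik}|\le C\epsilon^2 .$$
The last step uses $2|L_{ij}||L_{ik}|\le|L_{ij}|^2+|L_{ik}|^2$ and (4). This proves (11). ∎

**Proof of Theorem 3.4.** Define
$$u_2=u_1+W^T\mathcal N^c(y),\qquad u_3=u_1+W^T\mathcal N^c(g),$$
so that $g=Wu_2$. Lemmas A.1 and A.3(a) give
$$\|u_2-u_1\|=\tilde O_p(\sqrt n\epsilon),\qquad\|u_3-u_2\|=\tilde O_p(\sqrt n\epsilon^{3/2}).$$
By Lemmas A.5 and A.7, each block of $L\mathcal N^c(g)$ has fluctuation $\prec\epsilon$ and mean $\prec\sqrt\epsilon\cdot\sqrt n\epsilon^2$. Thus $\|Wu_3\|_\infty\prec\sqrt\epsilon$. Lemma A.3(a) and the Taylor remainder now give
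$$\|\varrho(u_3)\|=\big\|W^T\big(\mathcal N(Wu_3)-\mathcal N^c(Wu_2)\big)\big\|=\tilde O_p(\sqrt n\epsilon^2).$$
By Lemma A.3(b), $\|\hat u-u_3\|=\tilde O_p(\sqrt n\epsilon^2)$. It follows that
$$\|W\hat u\|_\infty=\tilde O_p(\sqrt\epsilon),\qquad\|\hat u-u_2\|=\tilde O_p(\sqrt n\epsilon^{3/2}).$$
Lemmas A.3(a), A.5 and A.7 then yield
$$\Gamma(W\hat u)=\Gamma^c(g)+\tilde O_p(n\epsilon^2)=\tilde O_p(n\epsilon^2+\sqrt{n\epsilon})=o_p(\sqrt n).$$
By (7) and Lemma A.2, $S=\mathcal I_n+o_p(n^{-1/2})$. Lemma A.4 completes the proof. ∎

### A.5 Proof of Theorem 3.5

For a continuous positive function $w$ on $[0,1]^d$, define the operator $\Omega_w=\int k_z\otimes k_z\,w(z)\,dz$ on $\mathcal H$, where $k_z=k(z,\cdot)$. Its nonzero eigenvalues $\mu_j$ are those of the integral operator with kernel $\sqrt{w(z)}\,k(z,z')\sqrt{w(z')}$. For the Matérn kernel, the theorem of Widom (1963) states that
$$\#\{j:\mu_j>t\}\sim\frac{v_d}{(2\pi)^d}\,t^{-\alpha}\int w^\alpha\qquad(t\downarrow0).\tag{12}$$

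*Leverage bound.* Define
$$\ell_\lambda(z)=\langle k_z,(\Omega_\rho+\lambda)^{-1}k_z\rangle_{\mathcal H}=\sup_{h\neq0}\frac{h(z)^2}{\int h^2\rho+\lambda\|h\|_{\mathcal H}^2}.$$
The space $\mathcal H$ is the Sobolev space $H^s$ on the cube with $s=\nu+d/2$. The interpolation inequality $\sup_z|h(z)|\le C\|h\|_{L^2}^{1-\alpha}\|h\|_{H^s}^\alpha$ gives $\ell_\lambda\le C\lambda^{-\alpha}$.

Let $\hat\Omega=\frac1n\sum_iV_i\,k_{z_i}\otimes k_{z_i}$. Apply (3) with $b=C\lambda^{-\alpha}/n$ and $\mathsf V=b\,\Omega_\rho(\Omega_\rho+\lambda)^{-1}$, for which $\operatorname{tr}\mathsf V/\|\mathsf V\|=O(\lambda^{-\alpha})$. Whenever $\alpha\xi<1$, this gives
$$\big\|(\Omega_\rho+\lambda)^{-1/2}(\hat\Omega-\Omega_\rho)(\Omega_\rho+\lambda)^{-1/2}\big\|=o_p(1).$$
Therefore, uniformly in $i$,
$$nL_{ii}=\langle k_{z_i},(\hat\Omega+\lambda)^{-1}k_{z_i}\rangle_{\mathcal H}=(1+o_p(1))\,\ell_\lambda(z_i).\tag{13}$$
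We may thus take $r_n=Cn^{\alpha\xi}$. Claims 1 and 4 follow from Theorems 3.2 and 3.4. The Gaussian RKHS embeds continuously in every $H^s$, so the same argument applies with arbitrarily small $\alpha$. This proves the statement on Gaussian kernels.

*Limit of the leverage.* By (12) and dominated convergence,
$$\lambda^\alpha\log\det(I+\Omega_w/\lambda)=\lambda^\alpha\int_0^\infty\frac{\#\{j:\mu_j>t\}}{\lambda+t}\,dt\ \longrightarrow\ \frac{c_*}\alpha\int w^\alpha .$$
Take $w=\rho+t\varphi$ with $\varphi$ continuous and $|t|$ small. The left side is concave in $t$ and the limit is differentiable, so the derivatives at $t=0$ converge:
$$\lambda^\alpha\int\varphi\,\ell_\lambda\ \longrightarrow\ c_*\int\varphi\,\rho^{\alpha-1}.$$
Since $\lambda^\alpha\ell_\lambda$ is uniformly bounded, this extends to bounded measurable $\varphi$ by approximation in $L^1$. With (13) and Chebyshev's inequality we obtain
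$$\lambda^\alpha\sum_i\varphi(z_i)L_{ii}\ \overset p\longrightarrow\ c_*E\big[\varphi(Z)\rho(Z)^{\alpha-1}\big].\tag{14}$$

*Limit of the bias.* For $\varphi\ge0$, the function $t\mapsto\lambda^\alpha\sum_i\varphi(z_i)L_{ii}(t\lambda)$ is convex on $(0,\infty)$. By the same argument it converges pointwise in probability to $t^{-\alpha}$ times the limit in (14). Its derivative at $t=1$ therefore converges as well. Since $T=-\lambda\partial_\lambda L$,
$$\lambda^\alpha\sum_i\varphi(z_i)T_{ii}\ \overset p\longrightarrow\ \alpha\,c_*E\big[\varphi(Z)\rho(Z)^{\alpha-1}\big].$$
By linearity this holds for all bounded $\varphi$.

Hence $n\lambda^\alpha\mathcal B_l(L)\overset p\to B_l$ and $n\lambda^\alpha\mathcal B_l(T)\overset p\to\alpha B_l$ for $l=1,2$. Inserting these limits into the formulas of Theorem 3.2 gives $n^{1-\alpha\xi}b_n\overset p\to B$ in every row of the table. Claims 2 and 3 follow, because $\xi<\frac43\xi_*$ is equivalent to $\alpha\xi<2/3$. At $\xi=\xi_*$ the same expansion shows that efficiency holds exactly when $B=0$, which gives Corollary 3.6. ∎
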